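# Deciding Equivalence for Full Probabilistic NetKAT with Private Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equivalence in Probabilistic NetKAT under the *private-coin* semantics, in which every copy of a packet makes its own random choices. (In the original semantics, one coin serves all packets.) For private coins we show that equivalence is decidable, and Ackermann-complete, for the whole language: packet histories, multicast and unrestricted iteration. This holds whether the observer sees the set of delivered histories or also counts copies. The main obstacle is a loop that replicates packets without logging them. Such a loop can deliver infinitely many copies, and its generating function need be neither rational nor continuous. We show that these functions are analytic on each face of the unit cube, and we use this to bound the length of the histories that must be examined. The bound does not depend on the probabilities, so one can also compute the probabilities for which two programs are equivalent. For programs that almost surely deliver each history finitely often, counting equivalence is decidable in elementary time, while set equivalence remains Ackermann-hard.

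## 1 Introduction

Many questions about a network, including reachability, waypointing and the correctness of a compiler, can be posed as equivalences between NetKAT programs and then answered automatically [1, 8]. Probabilistic NetKAT (ProbNetKAT) adds random choice to the language [7, 20]. Smolka et al. [18] decided equivalence for its history-free fragment. They asked whether the same can be done for the full language, in which the primitive $\mathsf{dup}$ records the path of a packet.

A language with both multicast and random choice must specify what happens when several packets reach the same choice. In the original semantics they *share* one coin. This suits a link failure that affects all packets at once. It does not suit lossy links, gossip or randomized forwarding, where copies of a packet act independently. For these, each copy should have a *private* coin.

Ong, Ma and Kozen [13] developed the private reading for Kleene algebra, and Ong and Kozen [12] proved that its equivalence problem is decidable. Their result has two limitations from the point of view of networks. First, it requires *productivity*: every cycle must perform a visible action. In NetKAT this means that every loop must execute $\mathsf{dup}$, which excludes the loops of the history-free fragment. Productivity is also lost when the internal hops of a network are hidden. Second, the result compares multisets, whereas a NetKAT specification describes a set of paths.

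This paper removes both limitations and determines the complexity of the resulting problems.

> **Main theorem.** Under the private-coin semantics, equivalence of arbitrary ProbNetKAT programs with rational probabilities is decidable and Ackermann-complete. This holds both for the distribution of the set of output histories and for the distribution of the multiset of output histories.

The theorem concerns private coins. We do not decide equivalence for the original shared-coin semantics, although shared choices may be added outside loops (Corollary 5.5).

Earlier procedures rest on linear algebra [18] or polynomial algebra [12]. Neither describes a loop that replicates packets silently. The generating function of such a loop is the greatest solution of a polynomial system, which can have radicals and jumps. These functions are semialgebraic, but that alone does not help, because zeroness of automata with semialgebraic updates is undecidable (§4.3). Our starting point is that the singularities occur only where some argument equals 1, and that this property survives composition. A dimension count on analytic cells then takes the place of Hilbert's basis theorem.

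**Contributions and outline.** §2 illustrates the problem and §3 defines the language. In §4 we translate programs to branching automata and describe, by a single map, all activity between two consecutive $\mathsf{dup}$s.

In §5 we bound the length of the histories needed to distinguish two programs (Theorem 5.2) and obtain the decision procedure (Corollary 5.3). The procedure extends to symbolic probabilities (Corollary 5.4).

In §6 we prove the matching lower bound (Theorem 6.1). We also show that if all multiplicities are almost surely finite, then counting equivalence is determined by histories of length at most twice the number of automaton states (Theorem 6.2). Related work is discussed in §7, and routine proofs are in Appendix A.

## 2 Overview

### 2.1 A loop that replicates packets

Suppose switch 1 forwards a packet to switch 2 with probability $r\in(0,1)$, and otherwise recirculates two copies of it:

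$$p_r \triangleq \mathsf{while}\ \mathsf{sw}{=}1\ \mathsf{do}\ \big(\mathsf{sw}{\leftarrow}2\ \oplus_r\ (\mathsf{skip}\mathbin{\&}\mathsf{skip})\big).$$

Let $K$ be the number of copies delivered from one packet at switch 1, and put $X(z)=\mathbb E[z^K]$. Since the copies act independently, $X=rz+(1-r)X^2$. Hence

$$X(z)=\frac{1-\sqrt{1-4r(1-r)z}}{2(1-r)}\quad (0\le z<1),\qquad X(1)=1 .$$

For $r<1/2$ this function jumps at $z=1$, because $K$ is infinite with positive probability. For $r=1/2$ it equals $1-\sqrt{1-z}$.

Now append a link that transmits each copy with probability $a$. This replaces $z$ by $1-a+az$, so for $r=1/2$ the generating function becomes $1-\sqrt a\sqrt{1-z}$. At least one copy arrives with probability $\sqrt a$, which is usually irrational. We also find that

$$\mathsf{sw}{=}1;\ p_{1/2};\ (\mathsf{skip}\oplus_a\mathsf{drop})\qquad\text{and}\qquad \mathsf{sw}{=}1;\ (p_{1/2}\oplus_b\mathsf{drop})$$

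are equivalent exactly when $a=b^2$. This is a classical scaling identity (see [22]). With shared coins the condition would be $a=b$.

### 2.2 Adding histories

With $\mathsf{dup}$, the generating function has one variable for each history. The histories form a tree under the prefix order, and packets in disjoint subtrees evolve independently. So the generating function can be evaluated from the leaves to the root, by applying a map like $X$ at each node. Two programs are equivalent when they receive the same value on every labelled tree. We will show that a smallest tree that distinguishes them cannot be too deep.

## 3 Probabilistic NetKAT with Private Coins

### 3.1 Syntax

A *packet* assigns bounded integers to finitely many fields, and $\mathsf{Pk}$ is the finite set of packets. *Predicates* $\beta$ are Boolean combinations of tests $\mathsf{fld}{=}n$, and include the constants $\mathsf{skip}$ and $\mathsf{drop}$. *Programs* are given by

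$$p,q ::= \beta \mid \mathsf{fld}{\leftarrow}n \mid \mathsf{dup}\mid p\mathbin{\&}q \mid p;q \mid p\oplus_r q\mid p^* ,$$

where $r\in[0,1]$ is rational unless we say otherwise. Disjunction of predicates is kept distinct from $\&$, which copies packets. As usual, $\mathsf{while}\ \beta\ \mathsf{do}\ p$ abbreviates $(\beta;p)^*;\neg\beta$. We write $|p|$ for the size of $p$.

### 3.2 Semantics

A *history* is a nonempty word over $\mathsf{Pk}$. We write the oldest packet first, so the last letter is the current packet. Multisets have multiplicities in $\mathbb N\cup\{\infty\}$ and carry the product σ-algebra.

A program $p$ maps a history $h$ to a random multiset $O_p(h)$ of histories. For a multiset $m$, let $O_p(m)$ be the sum of independent copies of $O_p(h)$, one for each occurrence of $h$ in $m$. The clauses are as follows.

- $O_\beta(u\pi)$ is $\{u\pi\}$ if $\pi$ satisfies $\beta$, and is empty otherwise.
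- $O_{\mathsf{fld}\leftarrow n}(u\pi)=\{u\,\pi[\mathsf{fld}:=n]\}$ and $O_{\mathsf{dup}}(u\pi)=\{u\pi\pi\}$.
- $O_{p\&q}(h)=O_p(h)+O_q(h)$, with independent summands.
- $O_{p\oplus_r q}(h)$ is $O_p(h)$ with probability $r$, and $O_q(h)$ otherwise.
- $O_{p;q}(h)=O_q(O_p(h))$.
- $O_{p^*}(h)=\sum_{n\ge0}Z_n$, where $Z_0=\{h\}$ and $Z_{n+1}=O_p(Z_n)$.

Every execution of a subprogram uses fresh randomness, and copies are never merged.

### 3.3 Equivalence

Programs $p$ and $q$ are *counting equivalent*, written $p\equiv_{\mathrm c}q$, if $O_p(m)$ and $O_q(m)$ have the same law for every $m$. They are *set equivalent*, written $p\equiv_{\mathrm s}q$, if the supports of these multisets have the same law for every $m$. By independence, and because $O_p(u\pi)$ is distributed as $u\cdot O_p(\pi)$, it suffices to consider inputs that consist of one packet $\pi$.

A *probe* on a countable set $W$ is a function $f:W\to[0,1]$ that equals 1 at all but finitely many points. It is *Boolean* if its values lie in $\{0,1\}$. For a multiset $m$ over $W$, put
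$$f^m=\prod_{w\in W}f(w)^{m(w)},$$
with the conventions $0^0=1^\infty=1$ and $y^\infty=0$ for $y<1$.

**Lemma 3.1.** *Two random multisets $O,O'$ have the same law iff $\mathbb E f^O=\mathbb E f^{O'}$ for all probes $f$. Their supports have the same law iff this equality holds for all Boolean probes.*

Set equivalence is not a congruence, since a lossy link distinguishes $\mathsf{skip}$ from $\mathsf{skip}\mathbin{\&}\mathsf{skip}$. Counting equivalence is the congruence that it induces, so both relations matter even to an observer who sees only sets.

**Proposition 3.2.** *If $|\mathsf{Pk}|\ge2$, then $p\equiv_{\mathrm c}q$ iff $C[p]\equiv_{\mathrm s}C[q]$ for every program context $C$.*

Both statements are proved in Appendix A.

## 4 Small-Step Semantics

### 4.1 Branching automata

**Definition 4.1.** A *branching automaton* over a finite alphabet $A$ has a finite set $S$ of states. Each state carries one of the instructions

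$$\mathsf{drop},\qquad \mathsf{out}(a),\qquad \mathsf{log}(a,t),\qquad \mathsf{fork}(t,t'),\qquad \mathsf{flip}_r(t,t'),$$

where $a\in A$ and $t,t'\in S$.

A *particle* is a pair $(s,u)\in S\times A^*$. In each step, every particle independently executes the instruction of its state:

- $\mathsf{drop}$ removes it;
- $\mathsf{out}(a)$ removes it and outputs the word $ua$;
- $\mathsf{log}(a,t)$ turns it into $(t,ua)$;
- $\mathsf{fork}(t,t')$ replaces it by $(t,u)$ and $(t',u)$;
- $\mathsf{flip}_r(t,t')$ turns it into $(t,u)$ with probability $r$, and into $(t',u)$ otherwise.

Let $O_s$ be the random multiset over $A^+$ of all words ever output, starting from the single particle $(s,\varepsilon)$. We write $N=|S|$. After discarding unused letters we may assume $|A|\le N$. No condition is placed on cycles.

**Lemma 4.2.**

1. *From programs $p,q$ one can compute an automaton over $\mathsf{Pk}$, with at most $(|p|+|q|+2)\,|\mathsf{Pk}|$ states, in which each $O_p(\pi)$ and each $O_q(\pi)$ has the law of $O_s$ for a designated state $s$. The probabilities of $p$ and $q$ enter only as the labels of flips.*
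2. *From a state $s$ of an automaton one can compute, in polynomial time, a program $p_s$ with one field and one star such that $O_{p_s}(\pi)$ has the law of $O_s$ for every $\pi$.*

The proof is in Appendix A. From now on we fix an automaton. To each probe $f$ on $A^+$ we associate the vector

$$x(f)=\big(\mathbb E f^{O_s}\big)_{s\in S}\in[0,1]^S .$$

A probe *separates* $s$ and $s'$ if $x(f)_s\ne x(f)_{s'}$. By Lemmas 3.1 and 4.2, our task is to decide whether some probe, or some Boolean probe, separates two given states.

### 4.2 The layer map

Run the automaton from $(s,\varepsilon)$, but freeze each particle once it has executed a $\mathsf{log}$. Let $K_a$ be the number of executions of $\mathsf{out}(a)$, and let $L_{a,t}$ be the number of executions of $\mathsf{log}(a,t)$. These numbers may be infinite. The *layer map* $\Phi:[0,1]^A\times([0,1]^S)^A\to[0,1]^S$ is

$$\Phi(z,y)_s=\mathbb E\Big[\prod_a z_a^{K_a}\prod_{a,t}y_{a,t}^{L_{a,t}}\Big].$$

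For $u\in A^*$, let $f_u$ be the probe $v\mapsto f(uv)$ on $A^+$.

**Lemma 4.3.** $x(f)=\Phi\big((f(a))_{a\in A},\ (x(f_a))_{a\in A}\big)$.

*Proof.* Condition on all $K_a$ and $L_{a,t}$. Then $O_s$ is the sum of $K_a$ copies of the word $a$, for each $a$, and of $L_{a,t}$ independent copies of $a\cdot O_t$, for each $a$ and $t$. The map $m\mapsto f^m$ turns countable sums into products. By independence and bounded convergence, the conditional expectation of $f^{O_s}$ is $\prod_a f(a)^{K_a}\prod_{a,t}x(f_a)_t^{L_{a,t}}$. ∎

**Lemma 4.4.** *$\Phi(z,y)$ is the greatest solution $X\in[0,1]^S$ of the system*

$$X_s=\begin{cases}1&\text{if $s$ carries }\mathsf{drop},\\ z_a&\text{if $s$ carries }\mathsf{out}(a),\\ y_{a,t}&\text{if $s$ carries }\mathsf{log}(a,t),\\ X_tX_{t'}&\text{if $s$ carries }\mathsf{fork}(t,t'),\\ rX_t+(1-r)X_{t'}&\text{if $s$ carries }\mathsf{flip}_r(t,t').\end{cases}$$

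*Proof.* Write the system as $X=B(X)$. Define $X^{(n)}$ like $\Phi(z,y)$, but counting only instructions executed in the first $n$ steps. Then $X^{(0)}=\mathbf 1$ and $X^{(n+1)}=B(X^{(n)})$. By bounded convergence, $X^{(n)}$ decreases to $\Phi(z,y)$. Since $B$ is continuous, the limit is a solution. Since $B$ is monotone on $[0,1]^S$, every solution in the cube lies below every $X^{(n)}$. ∎

By a *formula* we mean a first-order formula over $(\mathbb R,+,\cdot,<)$ with arbitrary real constants. Its *size* counts each variable and each constant as one symbol. By Lemma 4.4, the graph of $\Phi$ is defined by a formula of size polynomial in $N$.

### 4.3 Tame functions

Definability alone cannot give a decision procedure. An automaton with semialgebraic updates can compute the acceptance probability $y$ of a probabilistic automaton and then output $\max(0,y-1/2)$. Whether this output is always zero is undecidable [14]. We therefore need a property of $\Phi$ that rules out such corners.

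For $I\subseteq\{1,\dots,n\}$, the *face* $D_I$ consists of the points $y\in[0,1]^n$ with $y_i<1$ exactly when $i\in I$. The faces partition the cube.

**Definition 4.5.** A function $\psi:[0,1]^n\to[0,1]$ is *tame* if, on each face $D_I$, it is the sum of a power series in $(y_i)_{i\in I}$ with nonnegative coefficients. A vector-valued map is tame if its components are.

Such a series converges absolutely on $(-1,1)^I$ and is analytic there. The series for different faces need not fit together continuously.

**Lemma 4.6.**

1. *If $M_1,\dots,M_n$ are random variables in $\mathbb N\cup\{\infty\}$, then $y\mapsto\mathbb E\prod_i y_i^{M_i}$ is tame. In particular, $\Phi$ is tame.*
2. *On each face, a tame function is either identically 1 or everywhere less than 1.*
3. *Coordinate functions, constants in $[0,1]$, and compositions of tame maps are tame.*

*Proof.* (1) On $D_I$ the factors with $i\notin I$ equal 1, and the product vanishes if $M_i=\infty$ for some $i\in I$. So the function equals $\sum_{k\in\mathbb N^I}\Pr[(M_i)_{i\in I}=k]\,y^k$ there.

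(2) Suppose $\psi(y)=1$ with $y\in D_I$. Since $\psi$ is monotone on $D_I$ and bounded by 1, it equals 1 at every point of $D_I$ above $y$. These points include a nonempty open subset of $(-1,1)^I$, so the series is identically 1.

(3) The first two claims are immediate. Let $\psi$ and $\varphi$ be tame, and let $D$ be a face of the domain of $\varphi$. By (2), $\varphi(D)$ lies in a single face $D'$. On $D$, the composite $\psi\circ\varphi$ is obtained by substituting the series of $\varphi$ into the series of $\psi$ for $D'$. All terms are nonnegative, so they can be rearranged into one power series with the same sum. ∎

## 5 Deciding Equivalence

### 5.1 Chains of zero sets

A *cell* is a nonempty connected real-analytic submanifold of $\mathbb R^N$ that is defined by a formula. We use the following standard form of cylindrical decomposition; see [2, Chs. 5 and 11] and [4, §§2.9 and 9.1].

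> **Cell decomposition.** There is an increasing elementary function $E\ge1$ such that every subset of $\mathbb R^N$ defined by a formula of size at most $n$, where $n\ge N$, is a disjoint union of at most $E(n)$ cells, each defined by a formula of size at most $E(n)$.

The bounds depend only on the number and degrees of the polynomials and on the number of variables, not on the real constants. The cells are analytic because each section of the decomposition is a root of constant multiplicity over its base cell. It is therefore a simple root of a derivative, and the implicit function theorem applies.

We call a function *Ackermannian* if it is bounded by the Ackermann function of a primitive recursive function of its arguments. The class $\mathsf{ACK}$ consists of the problems decidable in Ackermannian time [15].

**Lemma 5.1.** *There is a computable Ackermannian function $\ell(N,c)$ with the following property. Let $g_0,\dots,g_m:[0,1]^N\to\mathbb R$ be differences of tame functions, and suppose the zero set of $g_j$ is defined by a formula of size at most $c(j+1)$. Suppose there are points $y_0,\dots,y_m\in[0,1]^N$ with*

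$$g_i(y_j)=0\quad(i<j),\qquad g_j(y_j)\ne0 .$$

*Then $m+1\le\ell(N,c)$.*

*Proof.* Let $Z_j$ be the set of common zeros of $g_0,\dots,g_{j-1}$. We construct a partition $\mathcal C_j$ of $Z_j$ into cells, each contained in a face.

Let $\mathcal C_0$ consist of the $3^N$ products of the sets $\{0\}$, $(0,1)$ and $\{1\}$. To obtain $\mathcal C_{j+1}$ from $\mathcal C_j$, keep each cell on which $g_j$ vanishes identically. Replace every other cell $C$ by a cell decomposition of $C\cap\{g_j=0\}$.

Consider a cell $C$ that is replaced. It lies in a face, so $g_j$ is analytic on $C$. Since $C$ is connected and $g_j$ is not identically zero on it, the zero set has empty interior in $C$. A submanifold of $C$ of full dimension would be open in $C$. Hence all the cells that replace $C$ have smaller dimension.

Let $\nu_j\in\mathbb N^{N+1}$ list the numbers of cells in $\mathcal C_j$ of dimensions $N,N-1,\dots,0$. Since $y_j\in Z_j\setminus Z_{j+1}$, at least one cell is replaced at step $j$. At the largest dimension in which a replacement occurs, the count drops, and the counts in larger dimensions are unchanged. Therefore
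$$\nu_0>\nu_1>\dots>\nu_{m+1}$$
in the lexicographic order.

Next we bound the entries of these vectors. Suppose $n\ge N$ bounds the number of cells in $\mathcal C_j$, the sizes of their formulas, and $c(j+1)$. Then $G(n)=nE(2n+1)+2n$ bounds the same three quantities at step $j+1$. So the entries of $\nu_j$ are at most $G^j(n_0)$, for some $n_0$ that is elementary in $N$ and $c$.

Finally, define
$$\lambda_0(n)=1,\qquad \lambda_{d+1}(n)=\big(t\mapsto t+\lambda_d(G^t(n))\big)^{\,n+1}(0),$$
where the exponents denote iteration. We claim that a lexicographically decreasing sequence in $\mathbb N^d$, whose $j$-th vector has entries at most $G^j(n)$, has length at most $\lambda_d(n)$. This is clear for $d=0$. In dimension $d+1$, the first coordinate takes at most $n+1$ values. A stretch on which it is constant, beginning at index $t$, has length at most $\lambda_d(G^t(n))$ by induction. As $\lambda_d$ and $G$ are monotone, the claim follows.

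Take $\ell(N,c)=\lambda_{N+1}(n_0)$. Each $\lambda_{d+1}$ is obtained from $\lambda_d$ and the fixed elementary function $G$ by one further iteration, so $\ell$ is Ackermannian. This is the usual estimate for controlled sequences [6, 15]. ∎

### 5.2 Short witnesses

The *depth* of a probe $f$ is the greatest length of a word $v$ with $f(v)\ne1$, or 0 if there is none. Its *weight* is the sum of the lengths of all such words.

**Theorem 5.2 (Short witnesses).** *There is a computable Ackermannian function $\ell(N)$ with the following property, for every branching automaton with $N$ states and arbitrary real probabilities. If some probe separates two states, then a probe of depth at most $\ell(N)$ separates them. The same holds for Boolean probes.*

*Proof.* For probes $f,g$ and a word $u\in A^*$, let $f[u\leftarrow g]$ be the probe that takes the value $g(v)$ at $uv$ for each $v\in A^+$, and agrees with $f$ elsewhere. It is Boolean if $f$ and $g$ are.

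Define maps $\Psi_{f,u}:[0,1]^S\to[0,1]^S$ by recursion on $u$. Let $\Psi_{f,\varepsilon}$ be the identity, and let

$$\Psi_{f,au}(y)=\Phi\big((f(b))_b,\ (y'_b)_b\big),\qquad y'_b=\begin{cases}\Psi_{f_a,u}(y)&\text{if }b=a,\\ x(f_b)&\text{if }b\ne a.\end{cases}$$

Lemma 4.3 and induction on $u$ give

$$x(f[u\leftarrow g])=\Psi_{f,u}(x(g)).\tag{1}$$

The map $\Psi_{f,u}$ is a composition of $|u|$ copies of $\Phi$, in each of which all arguments but one vector are real constants. It is tame by Lemma 4.6. By Lemma 4.4, its graph has a formula of size at most $|u|+1$ times a polynomial in $N$. This size does not depend on the rest of $f$, which contributes only constants.

Now let $f$ be a probe of least weight that separates $s$ and $s'$. In the Boolean case, take the minimum over Boolean probes. Choose a longest word $a_1\cdots a_{m+1}$ at which $f\ne1$. For $0\le j\le m$ put

$$u_j=a_1\cdots a_j,\qquad y_j=x(f_{u_j}),\qquad g_j(y)=\Psi_{f,u_j}(y)_s-\Psi_{f,u_j}(y)_{s'} .$$

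Since $f[u_j\leftarrow f_{u_j}]=f$, equation (1) gives $g_j(y_j)\ne0$.

Let $i<j$, and consider $f'=f[u_i\leftarrow f_{u_j}]$. Outside $u_iA^+$ it agrees with $f$. Each word $u_iv$ with $f'(u_iv)\neq1$ corresponds to the longer word $u_jv\in u_iA^+$, at which $f\ne1$, and there is at least one such word. So $f'$ has smaller weight than $f$, and it does not separate $s$ and $s'$. By (1), $g_i(y_j)=0$.

Lemma 5.1 now applies with $c$ polynomial in $N$, and it bounds the depth $m+1$ of $f$. ∎

**Corollary 5.3.** *Under private coins, counting equivalence and set equivalence of ProbNetKAT programs are decidable and belong to $\mathsf{ACK}$.*

*Proof.* Build the automaton of Lemma 4.2 and let $\ell=\ell(N)$. Introduce a real variable $f(v)\in[0,1]$ for each word with $1\le|v|\le\ell$, and a vector of variables $X_u$ for each word with $|u|\le\ell$. Impose the constraints

$$X_u=\mathbf 1\quad(|u|=\ell),\qquad X_u=\Phi\big((f(ua))_a,(X_{ua})_a\big)\quad(|u|<\ell).$$

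By Lemma 4.3 they force $X_\varepsilon=x(f)$. For set equivalence, add the constraints $f(v)\in\{0,1\}$.

By Lemma 3.1 and Theorem 5.2, the programs are equivalent iff these constraints imply $X_{\varepsilon,s}=X_{\varepsilon,s'}$ for the pair of designated states $s,s'$ of every input packet. By Lemma 4.4 this is a first-order sentence over the reals with rational constants. It can be decided in time elementary in $\ell$ and the size of the input [2]. ∎

### 5.3 Symbolic probabilities and shared choices

Failure rates are rarely known exactly. Since Theorem 5.2 is uniform in the probabilities, they can be left as unknowns.

**Corollary 5.4.** *Let $p$ and $q$ contain symbolic probabilities $r_1,\dots,r_k$. For either equivalence, the set of real vectors in $[0,1]^k$ for which $p$ and $q$ are equivalent is semialgebraic, and a quantifier-free definition of it can be computed.*

*Proof.* Leave $r_1,\dots,r_k$ free in the sentence of Corollary 5.3, and eliminate quantifiers. ∎

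We can also model an environment that is sampled once and seen by all packets, such as a set of failed links. Allow *shared* choices in addition to private ones, provided that no shared choice occurs under a star. Each shared choice is resolved once, before the run, for all packets. Such a program is therefore a finite mixture of private-coin programs.

**Corollary 5.5.** *If $|\mathsf{Pk}|\ge2$, both equivalences remain decidable for programs with shared choices outside stars.*

*Proof.* Use Corollary 5.3 to sort the components of the two mixtures into equivalence classes. We claim that the mixtures are equivalent iff they give each class the same total probability. Sufficiency is clear.

For necessity, choose finitely many packets $\pi_k$ and probes $f_k$, Boolean in the case of set equivalence, so that the vector
$$\xi(p)=\big(\mathbb E f_k^{O_p(\pi_k)}\big)_k$$
takes different values on different classes. Choose distinct words $u_k$ of equal length. Let $f(u_kv)=f_k(v)$, and let $f=1$ elsewhere.

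Consider the input with $n_k$ copies of $u_k\pi_k$ for each $k$. On this input, the expected value of $f^O$ for a mixture is the average of $\prod_k\xi_k(p)^{n_k}$ over its components $p$. So equivalent mixtures give finitely supported distributions of $\xi$ with the same moments. By polynomial interpolation, these distributions are equal. ∎

## 6 The Cost of Equivalence

Call a program *locally finite* if, on every input packet, it almost surely outputs only finitely many copies of each history. Call a state $s$ locally finite if $O_s$ has this property. All states are locally finite when every cycle of the automaton contains a $\mathsf{log}$, but the converse fails. For example, the program $p_{1/2}$ of §2 is locally finite and never logs.

### 6.1 A matching lower bound

**Theorem 6.1.** *Under private coins, both equivalences are $\mathsf{ACK}$-hard. Set equivalence is $\mathsf{ACK}$-hard already for locally finite programs with one field and one star.*

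*Proof.* A *reset machine* has finitely many control states, finitely many counters that start at zero, and a finite set $\Sigma$ of transitions. Each transition changes the control state and increments, decrements or resets one counter. A decrement is disabled when its counter is zero. Deciding whether a control state $\theta_f$ is reachable from the initial state $\theta_0$ is $\mathsf{ACK}$-hard [15, 16].

*Polynomial simulation.* This step follows Benedikt et al. [3]. Take registers $\mathsf u$, $\mathsf c_i$ for each counter $i$, and $\mathsf a_\theta$ for each control state $\theta$. A real vector of register values *represents* the configuration $(\theta,\vec n)$ if

- $\mathsf u>0$ and $\mathsf c_i=\mathsf u\,n_i$ for all $i$, and
- $\mathsf a_\theta>0$, while all other $\mathsf a$-registers are zero.

A vector is *dead* if all its $\mathsf a$-registers are zero. Both properties are preserved by positive scaling. Let $\alpha$ represent the initial configuration, with $\mathsf u=\mathsf a_{\theta_0}=1$.

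For a transition $\sigma$ from $\theta$ to $\theta'$ that acts on counter $i$, define a quadratic map $P_\sigma$ as follows. Put $\mathsf u'=\mathsf u^2$, and $\mathsf c_j'=\mathsf u\,\mathsf c_j$ for $j\ne i$. Put

$$(\mathsf c_i',\ \mathsf a'_{\theta'})=\begin{cases}(\mathsf u(\mathsf c_i+\mathsf u),\ \mathsf a_\theta\mathsf u)&\text{for an increment},\\ (\mathsf u(\mathsf c_i-\mathsf u),\ \mathsf a_\theta\mathsf c_i)&\text{for a decrement},\\ (0,\ \mathsf a_\theta\mathsf u)&\text{for a reset},\end{cases}$$

and set the other $\mathsf a$-registers to zero. If $w$ represents a configuration in which $\sigma$ is enabled, then $P_\sigma(w)$ represents its successor. If $\sigma$ is disabled there, or if $w$ is dead, then $P_\sigma(w)$ is dead.

*Encoding in probabilities.* Let $A=\Sigma\cup\{\bullet,\#\}$. For $a\in\Sigma\cup\{\bullet\}$ put
$$\chi_a(z)=(1-z_a)\prod_{b\ne a}z_b,$$
where $b$ also ranges over $\Sigma\cup\{\bullet\}$. At a Boolean point $z$, at most one $\chi_a$ equals 1 and the others vanish. Put

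$$Q(z,w)=\chi_\bullet(z)\,\alpha+\sum_{\sigma\in\Sigma}\chi_\sigma(z)\,P_\sigma(w).$$

For each register $\rho$, create states $\rho^+$ and $\rho^-$, and substitute $w_\rho=y_{\rho^+}-y_{\rho^-}$. Write the $\rho$-component of $Q$ as $Q_\rho^+-Q_\rho^-$, where $Q_\rho^\pm$ are polynomials in $z,y$ with nonnegative integer coefficients. They have polynomial size.

Since $Q$ vanishes when $z=\mathbf 1$, the polynomials $Q^+_\rho$ and $Q^-_\rho$ have the same coefficient sum $M_\rho$. Let $M=1+\max_\rho M_\rho$. Then each of
$$B_{\rho^\pm}=(Q_\rho^\pm+M-M_\rho)/M$$
is a convex combination of monomials.

From state $\rho^\pm$, use flips to choose a monomial of $B_{\rho^\pm}$ with probability equal to its coefficient. Then use forks to create one particle for each factor of that monomial, counted with multiplicity. The particle for $z_a$ executes $\mathsf{out}(a)$, and the particle for $y_t$ executes $\mathsf{log}(\#,t)$. For the empty monomial, execute $\mathsf{drop}$. Every cycle of the resulting automaton contains a $\mathsf{log}$.

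*Correctness.* Let $w(f)_\rho=x(f)_{\rho^+}-x(f)_{\rho^-}$. The constant probe 1 has $w=0$, and Lemma 4.3 gives

$$w(f)=\tfrac1M\,Q\big((f(a))_a,\ w(f_\#)\big).$$

By induction on depth, for every Boolean probe $f$, the vector $w(f)$ is dead or represents a reachable configuration.

Conversely, let $\sigma_1\cdots\sigma_n$ be a run. Take the Boolean probe that vanishes exactly at $\#^n\bullet$ and at the words $\#^{n-j}\sigma_j$ for $1\le j\le n$. Its vector $w(f)$ represents the last configuration of the run.

So a Boolean probe separates $\mathsf a_{\theta_f}^+$ and $\mathsf a_{\theta_f}^-$ iff $\theta_f$ is reachable. Lemma 4.2(2) turns these two states into programs. As $\mathsf{ACK}$ is closed under complement, this proves the claim for set equivalence.

Finally, $\mathsf{skip}^*$ makes infinitely many copies of each input. Hence $p\equiv_{\mathrm s}q$ iff $p;\mathsf{skip}^*\equiv_{\mathrm c}q;\mathsf{skip}^*$, which gives the claim for counting equivalence. ∎

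Corollary 5.3 and Theorem 6.1 together prove the main theorem.

### 6.2 Finite multiplicities

The last step of the reduction uses infinite multiplicities. The next theorem shows that they cannot be avoided.

**Theorem 6.2.** *If a probe separates two locally finite states of an automaton with $N$ states, then a probe of depth at most $2N$ separates them. Hence counting equivalence of locally finite programs is decidable in elementary time.*

*Proof.* Let the states be $s$ and $s'$. Remove flip branches of probability zero, and discard the states that cannot be reached from $s$ or $s'$. Each remaining state is reached with positive probability, so it is locally finite too.

Call a state *live* if its output is nonempty with positive probability, and let $I$ be the set of live states. By following a shortest path to an $\mathsf{out}$ instruction, a live state outputs a word of length at most $N$ with positive probability.

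The probes of depth at most $n$ form a closed cube $T_n$. Let $U_n$ be its interior. The map $x$ is continuous on $T_n$, by local finiteness and bounded convergence. It is analytic on $U_n$ by Lemma 4.6, and semialgebraic by Lemmas 4.3 and 4.4. For $n\ge N$, the set $R_n=x(U_n)$ lies in

$$\Omega=(0,1)^I\times\{1\}^{S\setminus I}.$$

Since $T_n\subseteq T_{n+1}$, continuity gives $R_n\subseteq\overline{R_{n+1}}$. Lemma 4.3 gives

$$R_{n+1}=\Phi\big((0,1)^A\times R_n^A\big).$$

The set $(0,1)^A\times\Omega^A$ is the relative interior of one face, so $\Phi$ is analytic on it. Some point of this set is mapped into $\Omega$. By Lemma 4.6(2) and the nonnegativity of the coefficients, all of it is mapped into $\Omega$.

For $n\ge N$, let $J_n$ be the set of semialgebraic analytic functions on $\Omega$ that vanish on $R_n$. By continuity, $J_{n+1}\subseteq J_n$. We make two claims.

*If $J_n=J_{n+1}$, then $J_{n+1}=J_{n+2}$.* Let $g\in J_{n+1}$. Then $g\circ\Phi$ vanishes on $(0,1)^A\times R_n^A$. Fixing all arguments except one vector $y_a$ leaves a semialgebraic analytic function on $\Omega$. If that function vanishes on $R_n$, then by assumption it vanishes on $R_{n+1}$. So we may replace the factors $R_n$ by $R_{n+1}$ one at a time. It follows that $g$ vanishes on $R_{n+2}$.

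*If $J_n\ne J_{n+1}$, then $\dim R_n<\dim R_{n+1}$.* Take $g\in J_n\setminus J_{n+1}$, and let $V=\{y\in R_{n+1}:g(y)\ne0\}$. The analytic function $g\circ x$ is not identically zero on the connected set $U_{n+1}$, so $V$ is dense in $R_{n+1}$. Hence $R_n\subseteq\overline V\setminus V$. For a nonempty semialgebraic set $V$ we have $\dim(\overline V\setminus V)<\dim V$ [4, §2.8], and the claim follows.

All these dimensions lie between 0 and $N$. So $J_n=J_{n+1}$ for some $n$ with $N\le n\le2N$, and the sequence is constant from then on.

Suppose no probe of depth at most $2N$ separates $s$ and $s'$. Then the function $y\mapsto y_s-y_{s'}$ belongs to $J_{2N}$, and hence to $J_n$ for all larger $n$. By continuity it vanishes on every $x(T_n)$, so no probe separates $s$ and $s'$.

For the time bound, use the sentence of Corollary 5.3 with $\ell=2N$. ∎

## 7 Related Work

*ProbNetKAT.* The language and its shared-coin semantics were introduced in [7] and given a domain-theoretic treatment in [20]. Smolka et al. [18] decide the history-free fragment using absorbing Markov chains, and [19] develops a scalable verifier. Our layer map plays the role of their closed form for iteration: it summarizes an unbounded unlogged computation exactly. Kahn [10] shows that several problems about the shared-coin language are undecidable, including certain distribution bounds and program comparisons. Weighted NetKAT [23] assigns a weight to each individual history and subsumes guarded ProbNetKAT. It does not describe the joint distribution of the histories produced by multicast.

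*Independent agents.* The closest work is that of Ong, Ma and Kozen [13] and of Ong and Kozen [12]. The multiset semantics with independent agents is theirs, and our branching automata are essentially their automata with productivity removed. Ong and Kozen decide equality of multiset distributions for productive automata by polynomial algebra, in which parallel composition acts as multiplication. The contributions here are the treatment of arbitrary cycles and infinite multiplicities, the treatment of sets, and the complexity classification. Our lower bound uses only productive automata. It therefore shows that comparing the random *languages* of their automata is already Ackermann-hard.

*Branching processes.* Generating functionals and their fixed-point equations are classical [9]. Etessami and Yannakakis [5] use monotone polynomial systems and the theory of the reals to decide questions about individual probabilities, such as the probability of extinction. Equivalence requires infinitely many such comparisons, and Theorem 5.2 reduces them to a single sentence.

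*Hilbert's method.* Stabilizing chains of polynomial ideals decide equivalence of tree-to-string transducers [17] and zeroness of polynomial automata [3]. The latter paper is also the source of the simulation of reset machines in §6.1. Bounding a chain of varieties by counting its components in each dimension appears in the work of Novikov and Yakovenko [11]. Lemma 5.1 carries this idea over to functions that are only semialgebraic and analytic on faces. The stabilization argument of Theorem 6.2 is in the spirit of the realization theory of polynomial systems [21].

## 8 Conclusion

When every packet flips its own coins, equivalence is decidable for all of ProbNetKAT. It is Ackermann-complete whether one observes sets or multisets of histories. The proof rests on the fact that the generating function of an unlogged computation is analytic on each face of the cube, and that this property is preserved by composition. Counting equivalence becomes elementary when multiplicities are finite, and we have not determined its exact complexity in that case. It would also be useful to find classes of networks for which the procedure is practical.

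## A Omitted Proofs

*Proof of Lemma 3.1.* The forward implications are immediate. For the converse, let $F\subseteq W$ be finite. If $f$ equals $y\in[0,1)^F$ on $F$ and 1 elsewhere, then

$$\mathbb E f^O=\sum_{k\in\mathbb N^F}\Pr[O|_F=k]\,y^k.\tag{2}$$

So probes determine the probabilities of the events $O|_F=k$. Together with the empty event, these form a π-system. They generate the σ-algebra, because $O(w)=\infty$ is the complement of the union of the events $O(w)=k$ for finite $k$.

A Boolean probe with zero set $F$ gives the probability that the support of $O$ avoids $F$. These events form a generating π-system for random subsets of $W$. ∎

*Proof of Proposition 3.2.* The semantics is compositional, so $\equiv_{\mathrm c}$ is a congruence. It is clearly contained in $\equiv_{\mathrm s}$.

For the converse, choose distinct packets $\pi_0,\pi_1$, and let $\pi_i!$ be the program that assigns all fields according to $\pi_i$. Let $c_k$ be the $k$-fold sequential composition of $\mathsf{dup};(\pi_0!\oplus_{1/2}\pi_1!)$. It maps a history $v$ to $v\tau$, where $\tau$ is uniform in $\{\pi_0,\pi_1\}^k$.

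Let $f$ be a probe whose values are multiples of $2^{-k}$. For each $v$, choose a set $\Theta_v\subseteq\{\pi_0,\pi_1\}^k$ of density $1-f(v)$. Then $F=\{v\tau:\tau\in\Theta_v\}$ is finite, and the output of $p;c_k$ on $\pi$ avoids $F$ with probability $\mathbb E f^{O_p(\pi)}$.

So if $p;c_k\equiv_{\mathrm s}q;c_k$ for all $k$, the series (2) for $p$ and for $q$ agree at all dyadic points. They therefore have the same coefficients, and $p\equiv_{\mathrm c}q$ as in Lemma 3.1. ∎

*Proof of Lemma 4.2.* (1) We treat $p$ and $q$ separately and take the disjoint union. The states for $p$ are the pairs $(e,\pi)$, where $\pi$ is a packet and $e$ is either an occurrence of a subprogram of $p$ or a symbol $\mathsf{end}$. Predicates count as atomic.

Assign each occurrence $e$ a continuation $\kappa(e)$, starting from $\kappa(p)=\mathsf{end}$:

- if $e=e_1\mathbin{\&}e_2$ or $e=e_1\oplus_r e_2$, then $\kappa(e_1)=\kappa(e_2)=\kappa(e)$;
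- if $e=e_1;e_2$, then $\kappa(e_1)=e_2$ and $\kappa(e_2)=\kappa(e)$;
- if $e=e_1^*$, then $\kappa(e_1)=e$.

Write $\mathsf{goto}\ t$ for $\mathsf{flip}_1(t,t)$. The instruction of $(e,\pi)$ is as follows.

| $e$ | Instruction |
|---|---|
| $\mathsf{end}$ | $\mathsf{out}(\pi)$ |
| $\beta$ | $\mathsf{goto}\ (\kappa(e),\pi)$ if $\pi$ satisfies $\beta$, and $\mathsf{drop}$ otherwise |
| $\mathsf{fld}{\leftarrow}n$ | $\mathsf{goto}\ (\kappa(e),\pi[\mathsf{fld}:=n])$ |
| $\mathsf{dup}$ | $\mathsf{log}(\pi,(\kappa(e),\pi))$ |
| $e_1\mathbin{\&}e_2$ | $\mathsf{fork}((e_1,\pi),(e_2,\pi))$ |
| $e_1\oplus_r e_2$ | $\mathsf{flip}_r((e_1,\pi),(e_2,\pi))$ |
| $e_1;e_2$ | $\mathsf{goto}\ (e_1,\pi)$ |
| $e_1^*$ | $\mathsf{fork}((\kappa(e),\pi),(e_1,\pi))$ |

Read the particle $((e,\pi),u)$ as carrying the history $u\pi$. Start one such particle, and stop its descendants when they first reach $\kappa(e)$. By induction on $e$, the histories of the stopped particles have the law of $O_e(u\pi)$. Each case matches the corresponding clause of §3.2. For a star, the particles that visit $e$ for the $(n+1)$-st time along their line of descent form $Z_n$, and each sends one copy to $\kappa(e)$. Taking $e=p$ shows that $(p,\pi)$ is the required state.

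(2) Use one field $\mathsf{st}$ with values in the disjoint union of $S$ and $A$. Translate the instruction of each state $t$ into a program $\iota_t$:

- $\mathsf{drop}$ becomes $\mathsf{drop}$;
- $\mathsf{out}(a)$ becomes $\mathsf{st}{\leftarrow}a$;
- $\mathsf{log}(a,t')$ becomes $\mathsf{st}{\leftarrow}a;\ \mathsf{dup};\ \mathsf{st}{\leftarrow}t'$;
- $\mathsf{fork}(t',t'')$ becomes $\mathsf{st}{\leftarrow}t'\mathbin{\&}\mathsf{st}{\leftarrow}t''$;
- $\mathsf{flip}_r(t',t'')$ becomes $\mathsf{st}{\leftarrow}t'\oplus_r\mathsf{st}{\leftarrow}t''$.

Let $\mathit{step}$ be the $\&$-composition of the programs $\mathsf{st}{=}t;\iota_t$ over all $t\in S$, and put

$$p_s=\mathsf{st}{\leftarrow}s;\ \mathit{step}^*;\ \bigvee_{a\in A}\mathsf{st}{=}a .$$

The history $ut$ represents the particle $(t,u)$, and one iteration of $\mathit{step}$ performs one step of the automaton. An output $ua$ appears in exactly one iterate and is dropped by the next. The final test keeps exactly these outputs. ∎
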